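# A Short Complexity Analysis of an Interior Point Algorithm for Semidefinite Optimization Based on a Kernel Function with a Double Barrier Term

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Achache's iteration bounds for a primal-dual interior point algorithm for semidefinite optimization whose kernel function has two barrier terms, with parameters $q_1>q_2>1$. The Nesterov–Todd step is treated as a gradient step on the eigenvalues plus an error, which is controlled by Schur triangularization and Jensen's inequality. With an explicit default step size, we obtain the bounds $O\big((q_1+1)n^{\frac{q_1+1}{2(q_1-q_2)}}\log\frac n\epsilon\big)$ for large updates and $O\big((q_1+1)^{\frac{3q_1-2q_2+1}{2(q_1-q_2)}}\sqrt n\log\frac n\epsilon\big)$ for small updates, for all $q_1>q_2>1$. The same proof covers the smaller step size printed in Achache's paper when $q_1\ge 2q_2+1$. For all other parameters, an example shows that the large-update bound fails with that step size.

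**Keywords** Semidefinite optimization, kernel functions, primal-dual interior point methods, Schur triangularization, iteration bounds

**MR(2010) Subject Classification** 90C22, 90C51, 65K05

## 1 Introduction

Let $C,A_1,\dots,A_m$ be real symmetric $n\times n$ matrices, with the $A_i$ linearly independent, and let $b\in\mathbb R^m$. The associated pair of semidefinite optimization (SDO) problems is

$$(P)\quad \min_X\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (1\le i\le m),\quad X\succeq0,$$

$$(D)\quad \max_{y,Z}\ b^Ty\quad\text{s.t.}\quad \sum_{i=1}^m y_iA_i+Z=C,\quad Z\succeq0.$$

Interior point methods based on kernel functions go back to Peng, Roos and Terlaky [8]. Bai, El Ghami and Roos [2] simplified their analysis for linear optimization, and El Ghami, Bai and Roos [4] carried the simplified scheme over to SDO. Achache [1] applied this scheme to the kernel function

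$$\psi(t)=t^2-1+\frac{t^{1-q_1}-1}{q_1-1}+\frac{t^{1-q_2}-1}{q_2-1},\qquad t>0,\quad q_1>q_2>1. \tag{1.1}$$

Consider a threshold $\tau\ge1$, an update parameter $\theta\in(0,1)$, an accuracy $\epsilon$ and the initial value $\mu^0=1$. The main result of [1], Theorem 5.12, bounds the number of iterations by

$$\frac{62\,(q_1+1)^{1+\bar\gamma}}{\theta}\left(\frac{(\theta\sqrt n+\sqrt{2\tau})^2}{1-\theta}\right)^{\bar\gamma}\log\frac n\epsilon,\qquad \bar\gamma:=\frac{q_1+1}{2(q_1-q_2)}. \tag{1.2}$$

The scheme of [2, 4] is the simplest earlier route to such bounds that we know. It rests on four ingredients:

- a matrix form of exponential convexity, derived from singular value inequalities;
- an estimate for the second derivative of a trace function;
- estimates for the inverse functions of $\psi$ and $-\psi'/2$;
- an extremal theorem for the effect of a $\mu$-update.

The proof given here needs none of them. We write the new scaled iterates as $M+E$ and $M-E$, where $M$ results from a scalar gradient step on each eigenvalue. In a Schur basis $u_1,\dots,u_n$, the eigenvalues of their product are simply $\|Mu_i\|^2-\|Eu_i\|^2$. Everything after this is calculus in one variable.

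The statement in [1] needs two corrections. First, the number of outer iterations must be rounded up; the constant 62 absorbs this once $\theta^{-1}\log(n/\epsilon)\ge5$. Second, with the default step size printed in [1], the bound (1.2) is false when $q_1<2q_2+1$ (Proposition 5.5). We therefore prove (1.2), and the large- and small-update bounds, in two cases: for all $q_1>q_2>1$ with a larger explicit step size, and for $q_1\ge2q_2+1$ with the printed one. With the larger step size, $\bar\gamma$ even improves to $(q_1+1)/(2q_1)$, the exponent known for a single barrier term [2].

Several ideas are borrowed. The scalar estimates of Lemma 4.1 and the way of counting inner iterations are standard [2, 8]. The difference of the two scaled directions is used in the analysis of full-step methods by Darvay [3] and by Wang and Bai [9]. The Schur basis argument is the one behind Fan's comparison of the eigenvalues of a matrix with those of its symmetric part [5]. Comparisons of that kind are used for SDO by Monteiro [7] and by Li and Terlaky [6]. Our contribution is to combine these ideas into a direct estimate for the decrease of the barrier function.

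Sections 2 and 3 describe the scaling and the algorithm. Section 4 gives the properties of $\psi$ that we use, Section 5 contains the complexity analysis, and Section 6 concludes.

Throughout, $q:=q_1$. We write $\mathbf S^n$ for the real symmetric $n\times n$ matrices and $A\bullet B=\mathrm{Tr}(AB)$ for their inner product. The notation $X\succeq0$ ($X\succ0$) means that $X$ is positive semidefinite (definite). The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

## 2 The Central Path and the Nesterov–Todd Scaling

A triple $(X,y,Z)$ is *strictly feasible* if it satisfies the constraints of $(P)$ and $(D)$ with $X,Z\succ0$. We assume that such a triple exists. The central path consists of the strictly feasible triples with $XZ=\mu I$ for some $\mu>0$.

Given $X,Z\succ0$ and $\mu>0$, the matrix $P=X^{1/2}(X^{1/2}ZX^{1/2})^{-1/2}X^{1/2}$ satisfies $PZP=X$. With $D=P^{1/2}$, the Nesterov–Todd scaling is

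$$V:=\frac1{\sqrt\mu}D^{-1}XD^{-1}=\frac1{\sqrt\mu}DZD. \tag{2.1}$$

Let $v_1,\dots,v_n>0$ be the eigenvalues of $V$. Since $V^2=\mu^{-1}D^{-1}XZD$, the numbers $v_i^2$ are the eigenvalues of $XZ/\mu$. A direction $(\Delta X,\Delta y,\Delta Z)$ is scaled in the same way:

$$D_X:=\frac1{\sqrt\mu}D^{-1}\Delta X\,D^{-1},\qquad D_Z:=\frac1{\sqrt\mu}D\,\Delta Z\,D. \tag{2.2}$$

## 3 The Search Direction and the Primal-dual Algorithm

Let $\psi'(V)$ be the matrix with the same eigenvectors as $V$ and with eigenvalues $\psi'(v_i)$. The barrier function and the proximity measure are

$$\Psi(V):=\sum_{i=1}^n\psi(v_i),\qquad \delta:=\frac12\|\psi'(V)\|=\frac12\Big(\sum_{i=1}^n\psi'(v_i)^2\Big)^{1/2}.$$

The search direction is the symmetric solution of

$$A_i\bullet\Delta X=0\ \ (1\le i\le m),\qquad \sum_{i=1}^m\Delta y_iA_i+\Delta Z=0,\qquad D_X+D_Z=-\psi'(V). \tag{3.1}$$

Thus $D_Z$ and $D_X$ are the orthogonal projections of $-\psi'(V)$ onto the span of the matrices $DA_iD$ and onto its orthogonal complement. In particular, the solution exists and is unique, and

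$$\|D_X-D_Z\|=\|D_X+D_Z\|=2\delta. \tag{3.2}$$

The algorithm is shown in Figure 1, where $V$ always refers to the current $X$, $Z$ and $\mu$. Its iteration count is the total number of passes through the inner loop.

> **Input:** $\tau\ge1$, $0<\theta<1$, $0<\epsilon<n$, $\mu=1$, and a strictly feasible $(X,y,Z)$ with $\Psi(V)\le\tau$.
>
> **while** $n\mu>\epsilon$ **do**
>
> $\qquad\mu:=(1-\theta)\mu$;
>
> $\qquad$**while** $\Psi(V)>\tau$ **do**
>
> $\qquad\qquad$solve (3.1) and compute the default step size $\alpha$;
>
> $\qquad\qquad(X,y,Z):=(X,y,Z)+\alpha(\Delta X,\Delta y,\Delta Z)$.

**Figure 1** The algorithm

We consider two default step sizes:

$$\alpha_*:=\frac1{(q+1)(4\delta)^{2\gamma_*}}\quad\text{with }\gamma_*:=\frac{q+1}{2q},\qquad\qquad \bar\alpha:=\frac1{2+2q(1+4\delta)^{2\bar\gamma}}. \tag{3.3}$$

The second is the one printed in [1, (5.3)]. Since $\gamma_*<\bar\gamma$ and $q+1<2q$, we have $\bar\alpha\le\alpha_*$.

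## 4 The Kernel Function and Its Properties

We have $\psi(1)=\psi'(1)=0$ and

$$\psi'(t)=2t-t^{-q_1}-t^{-q_2},\qquad \psi''(t)=2+q_1t^{-q_1-1}+q_2t^{-q_2-1}.$$

**Lemma 4.1** *For $t>0$ we have $(t-1)^2\le\psi(t)\le\frac14\psi'(t)^2$. For $t\ge1$ we have $\psi(t)\le(q+1)(t-1)^2$. In particular, $\delta^2\ge\Psi(V)$.*

*Proof* Note that $\psi''\ge2$ everywhere and $\psi''\le2(q+1)$ on $[1,\infty)$. Taylor's formula at $1$ gives the two comparisons with $(t-1)^2$. Taylor's formula at $t$ gives

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+(1-t)^2\ge\psi(t)-\tfrac14\psi'(t)^2.\qquad\square$$

A $\mu$-update multiplies $V$ by $\beta:=(1-\theta)^{-1/2}$.

**Lemma 4.2** *If $\Psi(V)\le\tau$, then*

$$\Psi(\beta V)\le\Psi_0:=\min\left\{\frac{(q+1)(\theta\sqrt n+\sqrt\tau)^2}{1-\theta},\ \ \tau+\frac{\theta(\sqrt n+\sqrt\tau)^2}{1-\theta}\right\}.$$

*Proof* By Lemma 4.1, $t\le1+\sqrt{\psi(t)}$. If $\beta t\le1$, then $\psi(\beta t)\le\psi(t)$. Otherwise

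$$0<\beta t-1=\beta\big(t-\sqrt{1-\theta}\big)\le\beta\big(\theta+\sqrt{\psi(t)}\big),$$

and the quadratic upper bound of Lemma 4.1 applies. In both cases,

$$\psi(\beta t)\le(q+1)\beta^2\big(\theta+\sqrt{\psi(t)}\big)^2.$$

Since $\psi(t)-t^2$ is decreasing, we also have

$$\psi(\beta t)\le\psi(t)+(\beta^2-1)t^2\le\psi(t)+\theta\beta^2\big(1+\sqrt{\psi(t)}\big)^2.$$

Sum both estimates over $t=v_1,\dots,v_n$, and use the triangle inequality in the form $\sum_i\big(a+\sqrt{\psi(v_i)}\big)^2\le(a\sqrt n+\sqrt\tau)^2$ for $a\ge0$. $\square$

## 5 Complexity Analysis

### 5.1 The Decrease in One Inner Iteration

The following lemma is the only matrix inequality that we need.

**Lemma 5.1** *Let $M,E\in\mathbf S^n$ satisfy $M\succeq cI$ and $\|E\|<c\le1$. Put $\ell=(c^2-\|E\|^2)^{1/2}$ and $L=\ell^{-q-1}$. Then $M\pm E\succ0$, and the eigenvalues $s_1,\dots,s_n>0$ of $(M+E)(M-E)$ satisfy*

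$$\sum_{i=1}^n\psi(\sqrt{s_i})\le\Psi(M)+(L-1)\|E\|^2.$$

*Proof* Clearly $M\pm E\succ0$, so their product has real positive eigenvalues. By Schur's theorem, the product is triangular in some orthonormal basis $u_1,\dots,u_n$ of $\mathbb R^n$. Its eigenvalues are then its diagonal entries:

$$s_i=u_i^T(M+E)(M-E)u_i=\|Mu_i\|^2-\|Eu_i\|^2\ge\ell^2.$$

Let $\varphi(s)=\psi(\sqrt s)$. The function $-\varphi'(s)=\frac12\big(s^{-(q_1+1)/2}+s^{-(q_2+1)/2}\big)-1$ is decreasing. Hence $\varphi$ is convex and, as $\ell\le1$, we have $-\varphi'\le L-1$ on $[\ell^2,\infty)$. Therefore

$$\varphi(s_i)\le\varphi(\|Mu_i\|^2)+(L-1)\|Eu_i\|^2.$$

Let $w_1,\dots,w_n$ be orthonormal eigenvectors of $M$, with eigenvalues $\lambda_1,\dots,\lambda_n$. Then $\|Mu_i\|^2=\sum_j(u_i^Tw_j)^2\lambda_j^2$, and Jensen's inequality gives

$$\varphi(\|Mu_i\|^2)\le\sum_j(u_i^Tw_j)^2\psi(\lambda_j).$$

Now sum over $i$, using $\sum_i(u_i^Tw_j)^2=1$ and $\sum_i\|Eu_i\|^2=\|E\|^2$. $\square$

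We mark quantities after an inner iteration with the subscript $+$.

**Lemma 5.2** *If $\Psi(V)\ge1$ and $0<\alpha\le\alpha_*$, then the new iterate is strictly feasible and*

$$\Psi(V_+)\le\Psi(V)-\alpha\delta^2.$$

*Proof* By Lemma 4.1, $\delta\ge1$. Put $r=(3\delta)^{-1/q}<1$. Every $v_i$ is at least $r$, since otherwise $-\psi'(v_i)>3\delta+1-2\ge2\delta$, contrary to the definition of $\delta$. The assumption $\alpha\le\alpha_*$ implies

$$(q+1)\alpha\le\frac r{4\delta}. \tag{5.1}$$

Set

$$M=V-\frac\alpha2\psi'(V),\qquad E=\frac\alpha2(D_X-D_Z).$$

By (2.1), (2.2) and (3.1),

$$X_+=\sqrt\mu\,D(M+E)D,\qquad Z_+=\sqrt\mu\,D^{-1}(M-E)D^{-1}.$$

The eigenvalues $\lambda_i=v_i-\frac\alpha2\psi'(v_i)$ of $M$ are at least $c:=r-\alpha\delta$. By (3.2) and (5.1), $\|E\|=\alpha\delta<c$. So Lemma 5.1 applies, with $\ell^2=r^2(1-2\alpha\delta/r)$. It shows that $X_+,Z_+\succ0$, and (3.1) preserves the linear constraints. Since $X_+Z_+/\mu$ is similar to $(M+E)(M-E)$, it also gives

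$$\Psi(V_+)\le\Psi(M)+(L-1)\alpha^2\delta^2.$$

Both $v_i$ and $\lambda_i$ lie in $[\ell,\infty)$, where $\psi''\le2(1+qL)$. Applying Taylor's formula to each $\psi(\lambda_i)$ at $v_i$ and summing, we get

$$\Psi(M)\le\Psi(V)-2\alpha\delta^2+(1+qL)\alpha^2\delta^2.$$

Together these give $\Psi(V_+)\le\Psi(V)-2\alpha\delta^2+(q+1)L\alpha^2\delta^2$. It remains to check that $(q+1)L\alpha\le1$. By Bernoulli's inequality and (5.1),

$$\frac1L=r^{q+1}\Big(1-\frac{2\alpha\delta}r\Big)^{\frac{q+1}2}\ge r^{q+1}\Big(1-\frac{(q+1)\alpha\delta}r\Big)\ge\frac34r^{q+1}=\frac r{4\delta}\ge(q+1)\alpha.\qquad\square$$

### 5.2 Iteration Bound

**Theorem 5.3** *Let $q_1>q_2>1$ and $\tau\ge1$. Suppose that one of the following holds.*

(a) *The step size is $\alpha_*$. In this case put $\gamma=\gamma_*$ and $\kappa=16$.*

(b) *The step size is $\bar\alpha$, and $q_1\ge2q_2+1$. In this case put $\gamma=\bar\gamma$ and $\kappa=50$.*

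*Then all iterates are strictly feasible, and the number of iterations is at most*

$$\kappa\,(q_1+1)\,\Psi_0^{\gamma}\left\lceil\frac1\theta\log\frac n\epsilon\right\rceil. \tag{5.2}$$

*Proof* In both cases $\frac12<\gamma\le1$. For $a\ge4$, the inequality $a^\gamma\le a\gamma$ holds at $\gamma=\frac12$ and at $\gamma=1$, hence between them by convexity. In an inner iteration we have $\delta^2\ge\Psi(V)>1$. Thus $1/\alpha_*=(q+1)16^{\gamma}\delta^{2\gamma}$ in case (a), and $1/\bar\alpha\le2(q+1)25^\gamma\delta^{2\gamma}$ in case (b). In both cases,

$$1/\alpha\le\kappa(q+1)\gamma\,\delta^{2\gamma}.$$

Lemma 5.2 now gives

$$\Psi(V)-\Psi(V_+)\ge\frac{\delta^{2-2\gamma}}{\kappa(q+1)\gamma}\ge\frac{\Psi(V)^{1-\gamma}}{\kappa(q+1)\gamma}.$$

By the concavity of $s\mapsto s^\gamma$, each inner iteration therefore lowers $\Psi^\gamma$ by at least $1/(\kappa(q+1))$. After a $\mu$-update we have $\Psi\le\Psi_0$ by Lemma 4.2, so at most $\kappa(q+1)\Psi_0^\gamma$ inner iterations follow. Finally, since $1-\theta\le e^{-\theta}$, there are at most $\lceil\theta^{-1}\log(n/\epsilon)\rceil$ updates of $\mu$. $\square$

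**Corollary 5.4** *Let $x=\theta^{-1}\log(n/\epsilon)$. Assume case* (a) *with $x\ge\frac12$, or case* (b) *with $x\ge5$. Then the number of iterations is at most* (1.2). *If moreover $\theta$ is bounded away from $1$, then this number is*

$$O\Big((q_1+1)\,n^{\frac{q_1+1}{2(q_1-q_2)}}\log\frac n\epsilon\Big)\qquad\text{for }\tau=O(n),\ \theta=\Theta(1),$$

$$O\Big((q_1+1)^{\frac{3q_1-2q_2+1}{2(q_1-q_2)}}\sqrt n\,\log\frac n\epsilon\Big)\qquad\text{for }\tau=O(1),\ \theta=\Theta(1/\sqrt n),$$

*with constants independent of $q_1$ and $q_2$.*

*Proof* In case (a) we have $\lceil x\rceil\le2x$, and in case (b) we have $\lceil x\rceil\le\frac65x$. So $\kappa\lceil x\rceil\le62x$. Also $\gamma\le\bar\gamma$ and

$$1\le\Psi_0\le\frac{(q+1)(\theta\sqrt n+\sqrt{2\tau})^2}{1-\theta}.$$

Hence (5.2) is at most (1.2). By Lemma 4.2, $\Psi_0=O(n)$ for large updates and $\Psi_0=O(q+1)$ for small updates. Substitute these into (5.2), using $\gamma\le\min\{1,\bar\gamma\}$ and $1+\bar\gamma=\frac{3q_1-2q_2+1}{2(q_1-q_2)}$. $\square$

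Some rounding is unavoidable: (1.2) tends to $0$ as $\epsilon\uparrow n$, while the algorithm still performs one $\mu$-update and may have to recenter. Note also that the proof of case (a) applies to any strictly feasible step that lowers $\Psi$ at least as much as $\alpha_*$ does, such as an exact line search.

### 5.3 The Range of Validity of the Step Size $\bar\alpha$

The proof is now complete. This subsection shows that the restriction in case (b), which is equivalent to $\bar\gamma\le1$, cannot be removed. The argument in [1] needs it too: Lemma 5.9 there inserts a lower bound for $\delta$ into $\delta^{2-2\bar\gamma}$, and Proposition 5.10 there requires an exponent of at most $1$.

**Proposition 5.5** *Fix $1<q_2<q_1<2q_2+1$, and let $\theta=\frac12$, $\tau=n/4$ and $\epsilon=1$. For all large $n$ there are a problem and an admissible starting point for which the algorithm with step size $\bar\alpha$ takes $\Omega(n^\sigma)$ iterations, where*

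$$\sigma=1+\frac{2q}{q-1}(\bar\gamma-1)>\bar\gamma.$$

*Thus* (1.2) *and the large-update bound, both of order $n^{\bar\gamma}\log n$ here, fail for this step size.*

*Proof* Choose $t\in(0,1)$ with $\psi(t)=\tau$, so that $t=\Theta(n^{-1/(q-1)})$. Let the $A_i$ form a basis of $\mathbf S^n$, and let $b_i=\mathrm{Tr}A_i$. Start from $X=I$, $y=0$ and $Z=C=\mathrm{diag}(t^2,1,\dots,1)$.

Then $\Delta X=0$ throughout, and $V=(Z/\mu)^{1/2}$ stays diagonal. An inner iteration replaces $v_i^2$ by $v_i^2-\bar\alpha v_i\psi'(v_i)$. It therefore moves $v_i$ by at most

$$\bar\alpha|\psi'(v_i)|\le2\bar\alpha\delta\le\delta^{1-2\bar\gamma}.$$

After the first $\mu$-update, $V=\sqrt2\,\mathrm{diag}(t,1,\dots,1)$. Since $\psi(s)\ge s^2-1-2\log s$ for $s\ge1$, we have $\psi(\sqrt2)\ge1-\log2>\frac14$. Let $n$ be large. As long as every $v_i$ is within $t$ of its value just after this update,

$$\Psi(V)\ge(n-1)\psi(\sqrt2-t)>\tau,\qquad \delta\ge\tfrac12|\psi'(3t)|=\Omega(t^{-q}).$$

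So the inner loop continues, and each iteration moves each $v_i$ by $O(t^{q(2\bar\gamma-1)})$. The loop therefore lasts for $\Omega(t^{1-q(2\bar\gamma-1)})=\Omega(n^\sigma)$ iterations. $\square$

**Remark 5.6** For small updates, the step size $\bar\alpha$ gives $O(\sqrt n\log\frac n\epsilon)$ iterations for all $q_1>q_2>1$, provided that the constant may depend on $q_1$ and $q_2$. Indeed, $\Psi_0$ is then bounded independently of $n$. So is $\delta$, because $\psi'^2\le\text{const}\cdot\psi$ on the compact set $\{\psi\le\Psi_0\}$. By Lemma 5.2, each inner iteration lowers $\Psi$ by at least a positive constant.

## 6 Conclusion

The iteration bounds of [1] follow from one Schur triangularization and scalar estimates. They hold for all $q_1>q_2>1$ with the step size $\alpha_*$. With the printed step size $\bar\alpha$, the explicit bound (up to rounding) and the large-update bound hold exactly when $q_1\ge2q_2+1$. The matrix argument uses only the convexity of $s\mapsto\psi(\sqrt s)$ and a bound on its slope, so it may also shorten the analysis of other kernel functions with this convexity property.
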